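# A Counting Proof That Kernel Estimates of Calibration Error Are Consistent

Claude

*Autonomous unpublished manuscript*

## Abstract

The calibration error of a classifier measures the gap between its confidence and its accuracy at that confidence. Chidambaram and Ge (2025) showed that when this gap is measured by a Bregman divergence, a plug-in estimate built from kernel regression is consistent. Their argument rests on a uniform convergence theorem of Devroye. In this work, we give a short proof that uses no result from nonparametric regression. The estimator evaluates the regression curve only at the sample points. At those points, both its variance and the effect of the kernel's tail are controlled by one deterministic counting inequality. The remaining tools are Jensen's inequality and the law of large numbers. The proof covers every kernel allowed in the original theorem, needs no density for the confidence, and relaxes the bandwidth condition from $n\sigma_n^2/\log n\to\infty$ to $n\sigma_n\to\infty$.

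## 1 Introduction

A classifier usually reports a confidence along with its predicted label. It is *confidence calibrated* if, among the inputs that receive confidence $p$, a fraction $p$ are classified correctly. Accuracy at a given confidence is not observed directly, so any measure of miscalibration that depends on it has to be estimated.

Chidambaram and Ge (2025) recommend measuring miscalibration with the same Bregman divergence that is used to measure generalization, and they estimate the conditional accuracy by kernel regression. Their theorem (Theorem 4.9, stated formally as Theorem C.4) says that the resulting estimate of the calibration error is consistent. Its proof delegates the main step to Devroye (1978), whose theorem gives almost sure convergence of the regression estimate, uniformly over the support of the confidence.

The calibration error estimate, however, is just an average over the sample. This suggests two questions:

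- Can consistency be proved directly, by looking only at the sample points?
- Which hypotheses were needed only for uniform convergence?

### 1.1 Summary of Main Contributions and Takeaways

1. We give a self-contained proof of the consistency theorem (Theorem 3.2). It consists of a counting inequality (Lemma 3.1), one bias-variance calculation, and the law of large numbers. The whole proof is in Appendix A.
2. The same proof removes the density assumption and weakens the bandwidth condition. It therefore applies to predictors with finitely many confidence values, such as those produced by histogram binning.

The main takeaway is that **no probabilistic estimate of where the confidences fall is needed**. The bound on the regression error holds for every arrangement of the sample points.

### 1.2 Related Work

**Estimating calibration error.** Kernel methods for measuring calibration were developed by Zhang et al. (2020), Popordanoska et al. (2022), and Błasiok and Nakkiran (2024). Popordanoska et al. (2024) treat general Bregman divergences. Both they and Chidambaram and Ge (2025) reduce the problem to convergence of the regression estimate by using continuity of the convex generator, and we use that reduction too. More recent work studies bandwidth selection (Zhou et al., 2026) and variational estimators (Berta et al., 2026).

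**Consistency of kernel regression.** Distribution-free results for local averaging go back to Stone (1977), Devroye and Wagner (1980), and Spiegelman and Sacks (1980). Greblicki et al. (1984) allow kernels of unbounded support. In light of these results, our weaker hypotheses are to be expected, and our contribution is the proof.

The closest argument we know is the analysis of the box kernel in Györfi et al. (2002, Theorem 5.2). We borrow its conditional bias-variance split and its covering idea, but apply the covering to the sample instead of the population. Appendix C compares the approaches in detail.

**Sums of reciprocal degrees.** The sum in Lemma 3.1 is the trace of the smoothing matrix, which is known to bound the total variance of the smoother (see Arlot and Bach, 2009, Proposition 1). For the box kernel it is the sum $\sum_i 1/(1+\deg i)$ from the graph independence bound of Caro (1979) and Wei (1981).

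## 2 Preliminaries

**Notation.** Let $(X,Y)$ be a data-label pair with $Y\in\{1,\dots,k\}$. Fix a predictor $g$ with values in the probability simplex, a classification function $c$, and a confidence function $h$. We write

$$
H=h(g(X))\in[0,1],\qquad Z=\mathbf 1\{Y=c(g(X))\},\qquad m(p)=\mathbb E[Z\mid H=p].
$$

The support of $H$, denoted $\operatorname{supp}(H)$, is a compact subset of $[0,1]$. The sample consists of independent copies $(H_1,Z_1),\dots,(H_n,Z_n)$ of $(H,Z)$, and we put $m_i=m(H_i)$.

**Calibration error.** Let the generator $\varphi:[0,1]\to\mathbb R$ be convex and continuous, and differentiable on $(0,1)$. This includes the Brier generator $x^2$ and the logistic generator $x\log x+(1-x)\log(1-x)$. If $H$ has an atom at $0$ or $1$, we require a finite one-sided derivative there, so that $\varphi'(H)$ is defined. The Bregman divergence and the confidence calibration error are

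$$
d_\varphi(x,y)=\varphi(x)-\varphi(y)-\varphi'(y)(x-y),\qquad D_\varphi=\mathbb E[d_\varphi(m(H),H)]\in[0,\infty].
$$

**Kernel regression.** Our conditions on the kernel are those of Chidambaram and Ge (2025, Assumption C.1). They do not require the kernel to be continuous or integrable.

**Assumption 2.1 (Kernel Assumptions).** We have $K(x)=L(|x|)$, where $L:[0,\infty)\to[0,\infty)$ is nonincreasing, $L(a)>0$ for some $a>0$, and $uL(u)\to0$ as $u\to\infty$.

For a bandwidth $\sigma>0$, the Nadaraya-Watson estimate of $m_i$ is

$$
\hat m_i=\frac1{S_i}\sum_{j=1}^nK_{ij}Z_j,\qquad\text{where}\quad K_{ij}=K\!\left(\frac{H_i-H_j}{\sigma}\right),\quad S_i=\sum_{j=1}^nK_{ij}.
$$

Multiplying $K$ by a positive constant does not change $\hat m_i$, so we normalize $L(0)=1$. Then $0\le K_{ij}\le1$ and $S_i\ge K_{ii}=1$. The plug-in estimator of Chidambaram and Ge is

$$
\hat d_{\varphi,n}=\frac1n\sum_{i=1}^n\Big[\varphi(\hat m_i)-\varphi(H_i)-\varphi'(H_i)(Z_i-H_i)\Big].
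$$

## 3 Main Theoretical Results

The estimate $\hat m_i$ can be poor when $S_i$ is small, that is, when $H_i$ has few neighbors. A proof through uniform convergence has to rule out such points. For an average it is enough that there are few of them, and this is always true because the unit interval has room for only so many isolated points.

**Lemma 3.1 (Counting Inequality).** *Under Assumption 2.1, for any points $H_1,\dots,H_n\in[0,1]$ and any $\sigma\in(0,1]$,*

$$
\sum_{i=1}^n\frac1{S_i}\le\frac{C_K}{\sigma},\qquad\text{where } C_K=\frac{1+1/a}{L(a)}.
$$

The proof groups the points into short intervals and can be found in Appendix A. The lemma serves two purposes. Given the confidences, the variance of $\hat m_i$ is at most $1/S_i$. The total weight that $\hat m_i$ places on points farther than $\delta$ from $H_i$ is at most $nL(\delta/\sigma)/S_i$. By the lemma, these two quantities have averages at most $C_K/(n\sigma)$ and $C_KL(\delta/\sigma)/\sigma$, which leads to the theorem.

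**Theorem 3.2 (Consistency).** *Suppose that $K$ satisfies Assumption 2.1 and that a version of $m$ is continuous on $\operatorname{supp}(H)$. If the bandwidths satisfy $\sigma_n\to0$ and $n\sigma_n\to\infty$, then*

$$
\hat d_{\varphi,n}\to D_\varphi\quad\text{in probability}.
$$

*When $D_\varphi=\infty$, this means that $\mathbb P(\hat d_{\varphi,n}>M)\to1$ for every $M$.*

The proof is also in Appendix A. Theorem C.4 of Chidambaram and Ge has the same estimator and conclusion. It further assumes that $H$ has a density bounded away from zero and that $n\sigma_n^2/\log n\to\infty$. Their notation also permits generators that are infinite at an endpoint. Consistency can fail for these, and Appendix B proves it under the conditions implicit in their argument.

**Remark 3.3.** The other principal result of that paper, Lemma 4.6, is independent of the consistency theorem. It takes $c$ and $h$ to be the argmax and the max, and a Bregman divergence $d_\phi$ on the simplex with $d_\phi(x,y)\ge d_\varphi(x_l,y_l)$ for every coordinate $l$. Put $G=g(X)$, and let $Q$ be the conditional distribution of $Y$ given $G$. Since $Q_{c(G)}=\mathbb E[Z\mid G]$ and $G_{c(G)}=H$,

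$$
\mathbb E[d_\phi(Q,G)\mid H]\ \ge\ \mathbb E\big[d_\varphi(\mathbb E[Z\mid G],H)\mid H\big]\ \ge\ d_\varphi(m(H),H),
$$

where the last step is Jensen's inequality for the convex function $d_\varphi(\cdot,H)$. This is their lemma. The display only condenses their proof, and we claim no new idea for it.

## 4 Conclusion

We have proved that the kernel estimate of Bregman calibration error is consistent by working only at the sample points, where a counting inequality takes the place of uniform convergence. The argument controls the average error of the estimated calibration curve. Guarantees for the whole curve, including regions the model rarely predicts, still require assumptions on how the confidences are distributed.

## A Proofs for Section 3

**Proof of Lemma 3.1.** Partition $[0,1]$ into $\lceil1/(a\sigma)\rceil\le(1+1/a)/\sigma$ intervals of length at most $a\sigma$. If an interval contains $N\ge1$ of the points, counted with multiplicity, then each of them has $S_i\ge NL(a)$. Hence each interval contributes at most $1/L(a)$ to the sum. ∎

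**Proof of Theorem 3.2.** Write $\sigma=\sigma_n$ and take $n$ large enough that $\sigma\le1$. We first show that

$$
R_n=\frac1n\sum_{i=1}^n\mathbb E[(\hat m_i-m_i)^2]\to0 .
$$

Fix $\epsilon>0$. By uniform continuity, there is $\delta>0$ such that $(m(p)-m(q))^2\le\epsilon$ for all $p,q\in\operatorname{supp}(H)$ with $|p-q|\le\delta$. If instead $|H_i-H_j|>\delta$, then $K_{ij}\le L(\delta/\sigma)$ and $(m_j-m_i)^2\le1$. So, almost surely, for all $i$ and $j$,

$$
K_{ij}(m_j-m_i)^2\le\epsilon K_{ij}+L(\delta/\sigma).\tag{A.1}
$$

Given $H_1,\dots,H_n$, the $Z_j$ are independent Bernoulli variables with means $m_j$. Splitting the error into variance and squared bias gives

$$
\begin{aligned}
\mathbb E[(\hat m_i-m_i)^2\mid H_1,\dots,H_n]
&=\sum_j\frac{K_{ij}^2}{S_i^2}\,m_j(1-m_j)+\Big(\sum_j\frac{K_{ij}}{S_i}(m_j-m_i)\Big)^2\\
&\le\frac1{S_i}+\sum_j\frac{K_{ij}}{S_i}(m_j-m_i)^2\\
&\le\epsilon+\frac{1+nL(\delta/\sigma)}{S_i}.
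\end{aligned}\tag{A.2}
$$

The first inequality uses $K_{ij}^2\le K_{ij}$ and Jensen's inequality, and the second uses (A.1). Averaging over $i$, applying Lemma 3.1, and taking expectations yields

$$
R_n\le\epsilon+C_K\left(\frac1{n\sigma}+\frac{L(\delta/\sigma)}{\sigma}\right).
$$

The bracket tends to $0$ because $n\sigma\to\infty$, $\sigma\to0$, and $uL(u)\to0$. Since $\epsilon$ was arbitrary, $R_n\to0$.

Now let

$$
T_i=\varphi(m_i)-\varphi(H_i)-\varphi'(H_i)(Z_i-H_i).
$$

These variables are i.i.d. They are bounded below, because convexity gives $T_i\ge\varphi(m_i)-\varphi(Z_i)$, and they satisfy $\mathbb E[T_i\mid H_i]=d_\varphi(m_i,H_i)$. By the law of large numbers, their average $\bar T_n$ tends to $D_\varphi$ almost surely, whether or not $D_\varphi$ is finite.

Finally, $\varphi$ is bounded and uniformly continuous. So for each $\eta>0$ there is $B<\infty$ with $|\varphi(s)-\varphi(t)|\le\eta+B(s-t)^2$ for all $s,t\in[0,1]$. Therefore

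$$
\mathbb E\big|\hat d_{\varphi,n}-\bar T_n\big|\le\frac1n\sum_{i=1}^n\mathbb E|\varphi(\hat m_i)-\varphi(m_i)|\le\eta+BR_n .
$$

Letting $n\to\infty$ and then $\eta\to0$ shows that $\hat d_{\varphi,n}-\bar T_n\to0$ in $L^1$, and the theorem follows. ∎

## B Generators With Infinite Values

This appendix is not needed for Theorem 3.2. It concerns generators such as $-\log x$, which are infinite at an endpoint.

The proof of Chidambaram and Ge uses uniform continuity of $\varphi$ near the values of $m$, and applies the law of large numbers to $\varphi(H)$ and $\varphi'(H)(Z-H)$. We state the corresponding hypotheses explicitly. Condition (ii) below holds when $H$ has a density bounded away from zero on a support that is a finite union of intervals.

**Proposition B.1.** *Let $\varphi:[0,1]\to(-\infty,\infty]$ be convex and continuous, and finite and differentiable on $(0,1)$, with $\varphi(H)$ and $\varphi'(H)(Z-H)$ integrable. Let $K$ and $m$ be as in Theorem 3.2, and suppose that:*

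*(i) $\varphi$ is finite on $m(\operatorname{supp}(H))$;*

*(ii) for some $b>0$, $\mathbb P(|H-p|\le r)\ge br$ for all $p\in\operatorname{supp}(H)$ and $r\in(0,1]$.*

*If $\sigma_n\to0$ and $n\sigma_n^2\to\infty$, then $\hat d_{\varphi,n}\to D_\varphi$ in probability.*

**Proof.** Put $r=a\sigma/2$, which is at most $1$ for large $n$. Cover $\operatorname{supp}(H)$ by at most $\lceil1/r\rceil$ closed intervals of radius $r$ centered in $\operatorname{supp}(H)$. By (ii) and Chebyshev's inequality, each interval contains fewer than $nbr/2$ sample points with probability at most $4/(nbr)$. Hence, with $\beta=abL(a)/4$, the event $E=\{\min_iS_i\ge\beta n\sigma\}$ has probability $1-O(1/(n\sigma^2))$.

On $E$, the calculation in (A.2) bounds every squared bias by $\epsilon+L(\delta/\sigma)/(\beta\sigma)$. The remaining part of $\hat m_i-m_i$ is $\xi_i=\sum_jK_{ij}(Z_j-m_j)/S_i$. Expanding its fourth power gives

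$$
\mathbb E[\xi_i^4\mid H_1,\dots,H_n]\le3\Big(\sum_j\frac{K_{ij}^2}{S_i^2}\Big)^2\le\frac3{S_i^2},
\qquad\text{so}\qquad
\mathbb E\big[\mathbf 1_E\max_i\xi_i^4\big]\le\frac3{\beta^2n\sigma^2}.
$$

Thus $\max_i|\hat m_i-m_i|\to0$ in probability. By (i), $\varphi$ is bounded and uniformly continuous on a neighborhood in $[0,1]$ of the compact set $m(\operatorname{supp}(H))$. It follows that $\hat d_{\varphi,n}-\bar T_n\to0$ in probability. The $T_i$ are integrable with mean $D_\varphi$, so $\bar T_n\to D_\varphi$. ∎

**Neither condition can be dropped.** Take $\varphi(x)=-\log x$, $K(x)=\mathbf 1\{|x|\le1\}$, and $\sigma_n=n^{-2/5}$.

For (i), let $H$ be uniform on $[0,1]$ and $m(p)=p^2$, so that $D_\varphi=1/2$. With probability tending to one, some $H_i$ is at most $\sigma_n$. The expected number of $j$ with $H_j\le2\sigma_n$ and $Z_j=1$ is $8n\sigma_n^3/3\to0$. So with probability tending to one, some $\hat m_i$ is $0$ and $\hat d_{\varphi,n}=\infty$.

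For (ii), let $m\equiv1/2$ and let $H$ be uniform on the union of the intervals $I_l=\frac12+\frac1{4l}+[0,4^{-l-1}]$ for $l\ge1$. Then $D_\varphi<\infty$ and $\mathbb P(H\in I_l)=3\cdot4^{-l}$. Along $n=4^l$, the distance from $I_l$ to the other intervals eventually exceeds $\sigma_n$. With probability tending to $\frac32e^{-3}$, the interval $I_l$ contains exactly one sample point $H_i$, and that point has $Z_i=0$. In that case $\hat m_i=0$ and $\hat d_{\varphi,n}=\infty$.

The second example also shows that uniform convergence of the regression estimate requires some regularity of the support. Theorem 3.2 requires none.

## C Detailed Comparison to Prior Work on Kernel Regression

Passing from convergence of the regression estimate to convergence of $\hat d_{\varphi,n}$ is routine. The approaches differ in how they obtain the former.

**Quoting a convergence theorem.** Chidambaram and Ge (2025) invoke Devroye (1978), and Popordanoska et al. (2024) likewise take consistency of their kernel estimate as an input. One could instead start from Greblicki et al. (1984), after accounting for the term $j=i$. That result does not even need $m$ to be continuous, but it relies on differentiation theory for measures. In each case the main work lies in the quoted result. Here that work is done by Lemma 3.1 and displays (A.1) and (A.2).

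**The textbook argument.** Györfi et al. (2002, Theorem 5.2) bound the error at a fresh test point, for the box kernel and a Lipschitz regression function. After the bias-variance split, their proof needs three further steps:

1. a bound on the probability that the window around the test point is empty;
2. a bound on the expected reciprocal of the binomial number of points in the window;
3. a covering bound, which in one dimension reads $\int\mu(dp)/\mu([p-\sigma,p+\sigma])=O(1/\sigma)$ for the law $\mu$ of $H$.

Lemma 3.1 is the third step applied to the empirical measure, and this choice removes the first two. Every window contains its own center, and the sum of reciprocals is bounded before any expectation is taken. The same sum also bounds the weight on distant points. As a result, Gaussian kernels and the non-integrable kernels allowed by Assumption 2.1 need no separate argument.
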